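# Distortion and Nulls in Database Aggregation: A Threshold for Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that aggregates several sources should answer queries roughly as the sources do on average. We measure the gap by the *distortion* of a deterministic aggregator: the worst ratio between the total disagreement of its answer with the sources' answers and that of the best source. Fix a schema of maximal arity $r\ge2$, and consider conjunctive queries with at most $k$ atoms, for large $k$ and sufficiently many sources. Without nulls in the output, the optimal distortion is $k^{(r-1+o(1))k}$. With $O(m^{(r-1)k})$ marked nulls, where $m$ is the number of input values, distortion $k$ is achievable, and this is optimal when $k+1$ divides the number of sources. Our main result is that this many nulls are needed: with $o(m^{(r-1)k})$ nulls the distortion is still $k^{\Omega(k)}$. For unions of two such queries it is $k^{\Omega(k)}$ with any number of nulls. The lower bounds assume no axioms on the aggregator and no complexity-theoretic hypothesis.

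## 1 Introduction

When several agents hold databases on the same subject, a query can be answered in two ways. One can ask every agent and combine the replies, or one can combine the databases once and direct all later queries to the result. Belardinelli and Grandi [1, 2] brought the methods of social choice to this setting and asked when the two ways agree.

Their two most far-reaching answers concern a merge rule, which writes a null $\bot$ where the agents differ, and an average voter rule, which selects a most central input. Lemma 16 of [2] states that the former commutes with unions of conjunctive queries. Lemma 17 states that the answer of the latter to any first-order query is contained in the average of the individual answers. Both statements have small counterexamples (Examples 1 and 2 below). The question behind them remains: how close to the average answer can a single database stay on a whole query language, and how much do nulls help?

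**Our Contribution.** We answer this question for conjunctive queries with at most $k$ atoms, over any fixed schema of maximal arity $r\geq 2$. For large $k$, and a number $n$ of agents that is large in terms of $k$, the optimal distortion is as follows. Here $m$ counts the values in the input, and Theorem 1 gives bounds for every $n$.

| Queries | Nulls allowed | Optimal distortion |
|---|---|---|
| conjunctive | none, or $O(m^{k/8})$ | $k^{(r-1+o(1))k}$ |
| conjunctive | $o(m^{(r-1)k})$ | $k^{\Theta(k)}$ |
| conjunctive | $O(m^{(r-1)k})$, or unlimited | at most $k$, and exactly $k$ if $k+1$ divides $n$ |
| unions of two | unlimited | $k^{\Theta(k)}$ |

On directed graphs, for instance, the distortion falls from superexponential to linear when the supply of nulls reaches order $m^k$. Without nulls, no aggregator does better than a dictatorship until there are $k^{(r-1-o(1))k}$ agents.

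**Related Work.** Endriss and Grandi [5] showed that the average voter rule approximates the distance-based rule within a factor of 2. Li and Deshpande [11] studied consensus answers over probabilistic databases, which minimise the expected distance to the answers in the possible worlds. Both works treat one objective at a time, whereas our output must serve all queries at once. Han, Jerrett and Anshelevich [8] consider simultaneous approximation in voting, for several objectives on one metric space. The word distortion is borrowed from Procaccia and Rosenschein [14], where the loss comes from limited information. Our aggregators see the entire input. The impossibility theorems for graphs [6] and relational structures [3] rely on independence and collective rationality, neither of which is assumed here. We know of no earlier bounds on distortion over a query language.

Several of our tools are classical. The threshold in our rule with nulls follows the consistency conditions for quota rules of Dietrich and List [4] and Nehring and Puppe [13]. We apply it to blocks, a notion from data exchange [7]. Another known use of nulls is the direct product of the inputs (see, e.g., [12]), which answers each conjunctive query by the intersection of the individual answers and has distortion $n-1$. Our lower bounds use families of rigid graphs in the manner of [9], and Reed–Solomon codes [15].

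**Structure of the Paper.** Section 2 fixes notation, and Section 3 defines distortion and states the main theorem. Section 4 gives the aggregators for the upper bounds. Sections 5 and 6 prove the lower bounds, with unlimited and with limited nulls respectively. Section 7 discusses what remains open.

## 2 Preliminaries on Databases with Nulls

A *schema* $\mathcal D$ is a finite set of relation symbols. We write $r$ for its maximal arity and assume $r\ge2$. We fix disjoint countably infinite sets of *values* and of *marked nulls*.

**Definition 1 (Instances and Aggregators).** An *instance* is a finite set of facts $P(\vec u)$, where $P\in\mathcal D$ and the entries of $\vec u$ are values or nulls. A *profile* is a tuple $\vec D=(D_1,\dots,D_n)$ of $n\ge2$ instances without nulls. An *aggregator* for $n$ agents is any function $F$ from profiles to instances.

The output may thus contain facts and values that no agent reported. We write $m$ for the number of distinct values in a profile. An aggregator *uses $O(m^d)$ nulls* if the number of distinct nulls in its output is bounded by a function of $m$ of that order, with $\mathcal D$, $k$ and $n$ fixed. The same convention applies to $o(m^d)$. Asymptotic notation in the exponent of $k$ refers to $k\to\infty$ with $\mathcal D$ fixed.

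**Definition 2 (Queries).** The language $\mathrm{CQ}_k$ consists of the formulas $\exists\vec y\,(A_1\wedge\dots\wedge A_j)$, where $1\le j\le k$ and the $A_i$ are relational atoms whose terms are variables. The language $\mathrm{CQ}_k^{\vee}$ contains, in addition, all disjunctions of two such formulas with the same free variables. The *answer* $\mathit{ans}(D,\varphi)$ is the set of tuples of values that satisfy $\varphi$ in $D$, where bound variables may also range over nulls.

This is naive evaluation, which yields the certain answers for these languages [10]. The answer to a sentence is either empty or the set containing the empty tuple.

## 3 Distortion

Given a profile and a query $\varphi$, put

$$\mathit{cost}_\varphi(D)=\sum_{i=1}^n\bigl|\mathit{ans}(D,\varphi)\,\triangle\,\mathit{ans}(D_i,\varphi)\bigr|,\qquad \mathit{ave}_\varphi=\min_{i}\ \mathit{cost}_\varphi(D_i).$$

The average answer of [2] is an individual answer that attains this minimum.

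**Definition 3 (Distortion).** An instance $D$ is *$\rho$-faithful* to a profile on a set $\mathcal L$ of queries if $\mathit{cost}_\varphi(D)\le\rho\cdot\mathit{ave}_\varphi$ for all $\varphi\in\mathcal L$. The *distortion* of $F$ on $\mathcal L$ is the least $\rho\ge1$ such that $F(\vec D)$ is $\rho$-faithful to $\vec D$ for every profile, or $\infty$ if there is none.

Call a query *unanimous* on a profile if all agents give the same answer. Then $\mathit{ave}_\varphi=0$, so every $\rho$-faithful instance gives that answer too. We use this observation repeatedly.

**Example 1.** Over one binary relation $R$, let $D_1=\{R(a,b)\}$, $D_2=\{R(c,d),R(c,e)\}$ and $D_3=\{R(c,f),R(c,g)\}$. The average voter rule minimises the total symmetric difference to the inputs, so it selects $D_1$. Its answer to $\exists y\,R(x,y)$ is $\{a\}$, while the average answer is $\{c\}$. This contradicts Lemma 17 of [2]. ■

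**Example 2.** Let $D_1=\{R(a,b),R(b,c)\}$, and let $D_2$ be either $\{R(a,d),R(d,c)\}$ or $\{R(a,d),R(e,c)\}$. In both cases the merge rule of [2] returns $\{R(a,\bot),R(\bot,c)\}$. Merging the answers to $\exists y\,(R(x,y)\wedge R(y,z))$ gives $\{(a,c)\}$ in the first case and $\emptyset$ in the second. Hence Lemma 16 of [2] fails however $\bot$ is evaluated. ■

The following theorem describes what any replacement for these two rules can achieve.

**Theorem 1.** *Fix a schema of maximal arity $r\ge2$. There are integers $N_k=k^{(r-1-o(1))k}$ such that the following holds for all sufficiently large $k$ and all $n\ge2$.*

1. *Some aggregator using $O(m^{(r-1)k})$ nulls has distortion at most $k$ on $\mathrm{CQ}_k$. If $k+1$ divides $n$, no aggregator has distortion below $k$.*
2. *Every aggregator using $o(m^{(r-1)k})$ nulls has distortion at least $\min\{\frac{n}{8(r-1)}-1,\ k^{k/9}\}$ on $\mathrm{CQ}_k$.*
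3. *Every aggregator using $O(m^{k/8})$ nulls has distortion at least $\min\{n-1,\ N_k/3\}$ on $\mathrm{CQ}_k$. Some aggregator without nulls has distortion at most $\min\{n-1,\ 2^{O(k)}k^{(r-1)k}\}$.*
4. *Every aggregator has distortion at least $\min\{n-1,\ N_k/3\}$ on $\mathrm{CQ}_k^\vee$. Some aggregator without nulls has distortion at most $\min\{n-1,\ k^{O(k)}\}$.*

The next lemma lets us choose a convenient number of agents in the lower bounds.

**Lemma 2.** *Let $2\le n_0\le n$. An aggregator for $n$ agents with distortion $\rho$ yields one for $n_0$ agents with the same bound on nulls and distortion at most $2\rho$. If $n_0$ divides $n$, the distortion is at most $\rho$.*

*Proof.* Let $w=\lfloor n/n_0\rfloor$. Repeat each of the $n_0$ inputs $w$ or $w+1$ times to obtain $n$ inputs, and apply the given aggregator. Repetition multiplies every cost by a factor between $w$ and $w+1\le2w$. The factor is exactly $w$ when $n_0$ divides $n$. □

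## 4 Aggregators

We prove the upper bounds against a benchmark that is at least as demanding as the average. If $d_{\vec u}$ agents omit $\vec u$ from their answer to $\varphi$, put

$$\mathit{maj}_\varphi=\sum_{\vec u}\min\{d_{\vec u},\,n-d_{\vec u}\}.$$

This is the least cost of any set of tuples, so $\mathit{maj}_\varphi\le\mathit{ave}_\varphi$.

**Weighted Average Voter Rule.** Given a finite set $\mathcal L$ of queries, return an input $D_i$ that minimises $\sum_\varphi \mathit{cost}_\varphi(D_i)/\mathit{maj}_\varphi$. The sum ranges over the $\varphi\in\mathcal L$ with $\mathit{maj}_\varphi>0$.

**Proposition 3.** *On a set of $K$ queries, this rule has distortion at most $\min\{n-1,\ 1+K(1-2/n)\}$.*

*Proof.* A tuple on which the agents disagree contributes at most $n-1$ to $\mathit{cost}_\varphi(D_i)$ and at least 1 to $\mathit{maj}_\varphi$. Other tuples contribute nothing. This gives the bound $n-1$ and settles the queries with $\mathit{maj}_\varphi=0$. For the other queries,

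$$\frac1n\sum_i\mathit{cost}_\varphi(D_i)=\frac2n\sum_{\vec u}d_{\vec u}(n-d_{\vec u})\le\Bigl(2-\frac2n\Bigr)\mathit{maj}_\varphi .$$

So the nonnegative numbers $\mathit{cost}_\varphi(D_i)/\mathit{maj}_\varphi-1$ have mean at most $1-2/n$ over $i$. For the selected agent, their sum over $\varphi$ is at most $K(1-2/n)$, and hence so is each of them. □

Costs do not depend on the names or order of variables, so we may write each query of $\mathrm{CQ}_k$ with a fixed stock of $rk$ variables. There are at most $M=|\mathcal D|(rk)^r$ atoms over this stock. Choosing the atoms and the free variables gives at most

$$2^{rk}\sum_{j\le k}\binom Mj\le 2^{rk}(eM/k)^k=2^{O(k)}k^{(r-1)k}$$

queries. For $\mathrm{CQ}_k^\vee$ the square of this number suffices. Proposition 3 therefore gives the upper bounds in parts 3 and 4 of Theorem 1.

With nulls, the agents can vote on small patterns of facts. A *block* is a nonempty set of at most $k$ facts that cannot be split into two nonempty sets with no null in common. Agent $i$ *supports* a block if some substitution of values for its nulls turns it into a subset of $D_i$.

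**Block Quota Rule.** Up to renaming of nulls, select the blocks that fewer than $n/(k+1)$ agents fail to support. Return the union of one copy of each, with different copies using disjoint sets of nulls.

**Proposition 4.** *The block quota rule uses $O(m^{(r-1)k})$ nulls and has distortion at most $k$ on $\mathrm{CQ}_k$.*

*Proof.* A selected block has a supporter, so its values occur in the profile. If it contains a null, then each of its facts does, and at most $(r-1)k$ of its positions hold values. There are $O(m^{(r-1)k})$ such blocks, each with at most $rk$ nulls.

Fix $\varphi\in\mathrm{CQ}_k$ and a tuple $\vec u$ of values, and write $d=d_{\vec u}$. Substitute $\vec u$ for the free variables of $\varphi$ and distinct nulls for the bound ones. The resulting facts split into blocks with disjoint nulls, and every agent who returns $\vec u$ supports all of them. If $d<n/(k+1)$, all these blocks are selected and the output returns $\vec u$. So if the output omits $\vec u$, the tuple contributes $n-d\le kd$ to the cost.

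Suppose instead that the output returns $\vec u$. A match of $\varphi$ uses facts from at most $k$ selected blocks. An agent who supports all of them returns $\vec u$, because the substitutions act on disjoint sets of nulls and can be combined. Hence $d<kn/(k+1)$, and the tuple contributes $d\le k(n-d)$.

In both cases the contribution is at most $k\min\{d,n-d\}$. Summing over tuples gives a cost of at most $k\cdot\mathit{maj}_\varphi$. □

For a fixed schema and fixed $k$, the rule runs in polynomial time. Its null-free facts are those of the uniform quota rule with quota $\lfloor kn/(k+1)\rfloor+1$. That rule therefore already has distortion at most $k$ on the quantifier-free queries in $\mathrm{CQ}_k$, so nulls are needed only because of existential quantifiers.

## 5 Lower Bounds with Unlimited Nulls

From now on $k$ is sufficiently large. We fix a symbol $R$ of arity $r$, and our agents leave all other relations empty. For $1\le j<r$, let $E_j(w,x)$ be the atom with symbol $R$ that has $w$ in position 1, $x$ in position $j+1$, and fresh existentially quantified variables elsewhere. We write $E$ for $E_1$.

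Our queries have no constants. The first step is to simulate a large supply of them by attaching recognisable gadgets to values.

Let $v=\lfloor k/\log_2k\rfloor$. Let $\Sigma$ be the set of tuples $(a_0,\dots,a_{r-1})$ over $\{1,\dots,v\}$ with $a_0+3\le a_1<\dots<a_{r-1}$, so that $|\Sigma|=\binom{v-2}{r}$. Define

$$N_k=\binom{|\Sigma|-2}{k-6v}.$$

The bounds $(x/y)^y\le\binom xy\le(ex/y)^y$ give $N_k=k^{(r-1-o(1))k}$.

**Definition 4 (Encoding).** Let $G_1,\dots,G_n$ be loop-free directed graphs on a common finite set $V$ of values, whose underlying undirected graphs have no triangles. Designate at most two vertices as *short names* and at most $N_k$ others as *long names*.

Reserve two elements of $\Sigma$. Assign distinct sets $\Sigma_c\subseteq\Sigma$ to the names $c$, so that a short name gets one reserved element and a long name gets $k-6v$ unreserved elements. No assigned set contains another.

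The *gadget* of $c$ has vertices $c^1,\dots,c^v$, where $c^1=c$ and the others are new values. Its edges are all $c^a\to c^{a+1}$ and $c^a\to c^{a+2}$. Let $G_i^+$ be $G_i$ with all gadgets added. In the *encoded profile*, $D_i$ consists of

- the facts $R(w,x_1,\dots,x_{r-1})$ such that $w\to x_j$ in $G_i^+$ for every $j$;
- the facts $R(c^{a_0},\dots,c^{a_{r-1}})$, for every name $c$ and $(a_0,\dots,a_{r-1})\in\Sigma_c$.

In $D_i$, each $E_j$ defines the edges of $G_i$ together with some edges $c^a\to c^{a'}$ with $a<a'$. These extra edges are the same for all agents, and none of them enters $V$.

Consider conjunctive queries, and disjunctions of two with the same free variables, in which names may occur as constants. Call such a query *admissible* if either

- it has no long name and at most $k/2$ atoms per disjunct, or
- it has just one long name and at most three atoms per disjunct.

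**Lemma 5 (Names).** *If $D$ is $\rho$-faithful to an encoded profile on $\mathrm{CQ}_k$, then it is $\rho$-faithful on all admissible conjunctive queries. If it is $\rho$-faithful on $\mathrm{CQ}_k^\vee$, then it is $\rho$-faithful on all admissible queries.*

*Proof.* For each name $c$, define

$$\gamma_c(y_1)=\exists y_2\dots y_v\Bigl(\bigwedge_{a<v}E(y_a,y_{a+1})\wedge\bigwedge_{a<v-1}E(y_a,y_{a+2})\wedge\bigwedge_{\vec a\in\Sigma_c}R(y_{a_0},\dots,y_{a_{r-1}})\Bigr).$$

This query has $2v-2$ atoms if $c$ is short and $k-4v-3$ atoms if $c$ is long. We claim that its answer in every $D_i$ is $\{c\}$.

The gadget of $c$ provides a match. In any match, $y_a,y_{a+1},y_{a+2}$ form a triangle, since $E$ has no loops. A triangle cannot lie within $V$, so it contains a new vertex and lies in that vertex's gadget. Consecutive triangles overlap and gadgets are disjoint, so the whole match lies in the gadget of one name $c'$. Edges in a gadget increase the index, so $y_a$ is its $a$-th vertex for every $a$. Since $a_1\ge a_0+3$, the atoms indexed by $\Sigma_c$ can only match facts of the second kind in Definition 4. Thus $\Sigma_c\subseteq\Sigma_{c'}$ and $c=c'$, which proves the claim.

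The query $\gamma_c$ is unanimous, so its answer in $D$ is also $\{c\}$. Given an admissible $\varphi$, replace each name $c$ in it by a new free variable $y_c$, and add $\gamma_c(y_c)$ to every disjunct. Each disjunct then has at most $k/2+4v$ or $3+(k-4v-3)+2(2v-2)$ atoms, and so at most $k$. In each of $D,D_1,\dots,D_n$, the new answer is the old one with a fixed tuple of names appended. All costs are therefore unchanged. □

We first show that the guarantee of the block quota rule cannot be improved.

**Proposition 6.** *If $k+1$ divides $n$, every aggregator has distortion at least $k$ on $\mathrm{CQ}_k$.*

*Proof.* By Lemma 2 we may take $n=k+1$. Let $G_{k+1}$ be a directed cycle on long names $c_1,\dots,c_k$, with indices modulo $k$. For $j\le k$, obtain $G_j$ by deleting the edge $c_j\to c_{j+1}$. Suppose that $D$ is $\rho$-faithful to the encoded profile with $\rho<k$.

The agents' answers to $E(c_j,x)$ differ only in that agent $j$ omits $c_{j+1}$. Thus $\mathit{ave}=1$, while omitting $c_{j+1}$ costs at least $k$. By Lemma 5, $D$ satisfies $E(c_j,c_{j+1})$ for every $j$. It therefore satisfies

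$$\exists x_1\dots x_k\,\bigl(E(x_1,x_2)\wedge\dots\wedge E(x_k,x_1)\bigr).$$

Among the inputs, this sentence holds only in $D_{k+1}$, because $E$ is acyclic in the others. So it has $\mathit{ave}=1$ and $D$ has cost $k$ on it, a contradiction. □

One disjunction is enough to remove this guarantee.

**Proposition 7.** *If $n<N_k$, every aggregator has distortion at least $n-1$ on $\mathrm{CQ}_k^\vee$.*

*Proof.* Choose an odd $\ell$ with $\max\{5,n\}\le\ell\le N_k$. Take long names $c_1,\dots,c_\ell$, with indices modulo $\ell$, and a short name $\mathsf{on}$. Every graph has all the edges $c_{j+1}\to c_j$. The graph $G_i$ also has $c_j\to\mathsf{on}$ for $j=i+2,i+4,\dots,i+\ell-1$. So exactly one of $c_j,c_{j+1}$ points to $\mathsf{on}$, except that neither does when $j=i$. These graphs have no triangles.

Suppose that $D$ is $\rho$-faithful to the encoded profile with $\rho<n-1$. The admissible query

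$$\bigl(E(x,c_j)\wedge E(c_j,\mathsf{on})\bigr)\vee\bigl(E(x,c_j)\wedge E(x,\mathsf{on})\bigr)$$

has answer $\{c_{j+1}\}$ for every agent $i\ne j$, and the empty answer for agent $j$ if there is one. Hence $\mathit{ave}\le1$, and $D$ must return $c_{j+1}$. The query $E(x,c_j)\wedge E(c_j,\mathsf{on})\wedge E(x,\mathsf{on})$ is unanimous with empty answer. So for every $j$, exactly one of $E(c_j,\mathsf{on})$ and $E(c_{j+1},\mathsf{on})$ holds in $D$. This is impossible because $\ell$ is odd. □

## 6 Lower Bounds with Limited Nulls

We now give the main construction. The agents nearly agree on a star query with very many answers, although each agent uses few witnesses for them. A faithful instance must return a constant fraction of these answers. Other queries prevent it from sharing witnesses as the agents do, so it needs a new witness for every bounded number of answers.

Put $t=\lfloor k/7\rfloor$.

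**Lemma 8.** *Let $2\le h\le k$ and $1\le b<n$, and put $s=(r-1)h$. Suppose that $s\le tb$ and $\binom nb\le N_k$. Then there are $\varepsilon>0$ and profiles of $n$ agents, with arbitrarily large $m$, for which every instance that is $\rho$-faithful on $\mathrm{CQ}_k$ with $\rho<n/b-1$ contains at least $\varepsilon m^s$ nulls.*

*Proof.* **The profile.** Let $L=4ns^2$ and let $q>L$ be a large prime. Only $q$ will vary. We regard the agents and the numbers $1,\dots,L$ as elements of $\mathbb F_q$. Let $\Pi$ be the set of the $q^s$ polynomials over $\mathbb F_q$ of degree less than $s$.

A *point* is an element $(l,f)$ of $X=\{1,\dots,L\}\times\Pi$, and $l$ is its *part*. A *coalition* is a set of $b$ agents. A *list* is a sequence $T=(B_1,\dots,B_t)$ of coalitions in which consecutive entries differ.

We say that $T$ *covers* $(x,x')$ if $x=(l,f)$ and $x'=(l,f')$ are distinct points of the same part, and every agent $i$ with $f(i)=f'(i)$ belongs to a coalition in $T$. Every pair of distinct points of the same part is covered by some list. Indeed, there are fewer than $s\le tb$ such agents, so at most $t$ distinct coalitions contain them all. A shorter sequence can be extended to a list, as there are at least two coalitions.

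The vertices are the following:

- the points, and a set $Z=\{z_g: g\in\Pi\}$;
- two short names $\mathsf{pt}$ and $\mathsf{on}$, and a long name $u_B$ for each coalition $B$;
- vertices $p_{T,1},\dots,p_{T,t}$ for each list $T$;
- vertices $y_{x,T}$ and $y'_{x,T}$ for each point $x$ and list $T$.

Two kinds of edges depend on the agent. In $G_i$,

$$z_g\to(l,f)\ \text{ iff }\ g(l)=f(i),\qquad\qquad \mathsf{on}\to u_B\ \text{ iff }\ i\notin B.$$

The other edges are common to all agents. For each point $x$ and list $T=(B_1,\dots,B_t)$ they are

$$x\to\mathsf{pt},\qquad x\to y_{x,T},\qquad y'_{x,T}\to y_{x,T},\qquad y_{x,T}\to p_{T,1}\to\dots\to p_{T,t},\qquad p_{T,a}\to u_{B_a}\ \ (a\le t),$$

together with $x'\to y'_{x,T}$ whenever $T$ covers $(x,x')$.

Given the kinds of vertices that are adjacent, a triangle could only have one of two forms. It could consist of a point and a pair $y_{x,T},y'_{x,T}$, but the only point adjacent to $y_{x,T}$ is $x$, which is not adjacent to $y'_{x,T}$. Or it could contain $p_{T,a}$ and $p_{T,a+1}$, but these have no common neighbour since $B_a\ne B_{a+1}$. So Definition 4 applies. The encoded profile satisfies $q^s\le m\le Cq^s$, with $C$ independent of $q$.

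Let $D$ be $\rho$-faithful to this profile with $\rho<n/b-1$. By Lemma 5, it is also $\rho$-faithful on admissible conjunctive queries.

**Step 1: facts that $D$ must keep.** The sentence $E(\mathsf{on},u_B)$ has $\mathit{ave}\le b$, and falsifying it costs $n-b>\rho b$. So it holds in $D$ for every coalition $B$.

Let $\lambda$ be the following admissible query with $2t+5$ atoms, in which all displayed variables are free:

$$\begin{aligned}\lambda={}&E(x,\mathsf{pt})\wedge E(x',\mathsf{pt})\wedge E(x,y)\wedge E(x',y')\wedge E(y',y)\wedge E(y,p_1)\\&\wedge\bigwedge_{a<t}E(p_a,p_{a+1})\wedge\bigwedge_{a\le t}E(p_a,u_a).\end{aligned}$$

In a match in $D_i$, both $x$ and $x'$ are points, and every matched vertex is reachable from a point. The edges that depend on the agent start in $Z\cup\{\mathsf{on}\}$. These vertices have no incoming edges, so no match uses such an edge. Hence $\lambda$ is unanimous, and $D$ gives the agents' common answer to it. In particular, $E(x,\mathsf{pt})$ holds in $D$ for every point $x$.

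**Step 2: sentences that every agent rejects.** For $1\le j<r$, let $\chi_j$ be the existential closure of

$$\lambda\ \wedge\ E_j(z,x)\wedge E_j(z,x')\ \wedge\bigwedge_{a\le t}E(\mathsf{on},u_a).$$

It has $3t+7\le k/2$ atoms and no long names, so it is admissible. We show that it is false in every $D_i$.

Suppose there is a match. Neither $\mathsf{on}$ nor its gadget is reachable from a point. So each $u_a$ is a vertex $u_B$, and each $p_a$ is one of the vertices $p_{T,a'}$. These $t$ vertices form a directed path. Hence there is a single list $T=(B_1,\dots,B_t)$ with $p_a=p_{T,a}$ and $u_a=u_{B_a}$ for all $a$.

It follows that $y=y_{x_0,T}$ for some point $x_0$. The in-neighbours of this vertex are $x_0$ and $y'_{x_0,T}$. Since $x$ is a point, $x=x_0$. Since no edge joins two points, $y'=y'_{x,T}$. Thus $T$ covers $(x,x')$, say with $x=(l,f)$ and $x'=(l,f')$.

Only vertices of $Z$ have edges to points, so $z=z_g$ for some $g$, and $f(i)=g(l)=f'(i)$. Therefore $i\in B_a$ for some $a$. This contradicts $E(\mathsf{on},u_{B_a})$.

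So every $\chi_j$ is unanimous and false in $D$. We deduce:

> $(*)$ For every value or null $w$ and every $j$, each part contains at most one point $x$ such that $E_j(w,x)$ holds in $D$.

Indeed, suppose that there were two such points $x,x'$, and choose $T$ covering them. By Step 1, the vertices $x,x',y_{x,T},y'_{x,T}$, together with the $p_{T,a}$ and $u_{B_a}$, satisfy $\lambda$ and all the atoms $E(\mathsf{on},u_a)$ in $D$. Taking $z=w$ would then satisfy $\chi_j$.

**Step 3: a query with many answers.** Consider the following query in $\mathrm{CQ}_k$, which has $s$ distinct free variables:

$$\sigma=\exists z\bigwedge_{a=1}^hR(z,x_{a,1},\dots,x_{a,r-1}).$$

Call a tuple in $X^s$ *spread* if its points lie in distinct parts. The fraction of $X^s$ that is not spread is at most $\binom s2/L\le1/(8n)$. Every agent $i$ returns every spread tuple $((l_1,f_1),\dots,(l_s,f_s))$, because interpolation gives $g\in\Pi$ with $g(l_a)=f_a(i)$ for all $a\le s$.

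Facts whose first entry lies outside $Z\cup\{\mathsf{on}\}$ are common to all agents. A tuple on which the agents disagree is therefore a non-spread tuple of $X^s$, or one of at most $(\binom nb+v)^s$ tuples with witness $\mathsf{on}$. For large $q$ there are at most $|X|^s/(4n)$ such tuples in total. Consequently

$$\mathit{ave}_\sigma\le|X|^s/4\qquad\text{and}\qquad\mathit{cost}_\sigma(D)\le n|X|^s/4.$$

Each omitted spread tuple costs $n$, so $D$ omits at most $|X|^s/4$ of them. It therefore returns at least $|X|^s/2$ spread tuples.

**Step 4: counting witnesses.** By $(*)$, one element of $D$ witnesses $\sigma$ for at most $L^s$ tuples of $X^s$. Since $|X|=Lq^s$, the spread tuples returned by $D$ have at least $q^{s^2}/2$ distinct witnesses.

Few of these are values. The admissible query $\exists x\,(E(z,x)\wedge E(x,\mathsf{pt}))$ has answer $Z$ in every $D_i$, since $z_g$ points to $(1,f)$ for the constant polynomial $f=g(1)$. So it has answer $Z$ in $D$. By Step 1, every value that witnesses a spread tuple in $D$ belongs to this answer. As $s\ge2$, for large $q$ the number of witnesses that are nulls is at least

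$$q^{s^2}/2-q^s\ \ge\ q^{s^2}/4\ \ge\ m^s/(4C^s).\qquad\square$$

We can now assemble the main theorem.

*Proof of Theorem 1.* Part 1 consists of Propositions 4 and 6. The upper bounds in parts 3 and 4 were derived after Proposition 3.

For part 2, take $h=k$ and $b=8(r-1)$, so that $s=(r-1)k\le tb$. Let $n_0=\lfloor N_k^{1/b}\rfloor=k^{(1/8-o(1))k}$. If $n\le b$, the bound is trivial. If $b<n\le n_0$, then $\binom nb\le N_k$, and Lemma 8 shows that an aggregator using $o(m^s)$ nulls has distortion at least $n/b-1$. If $n>n_0$, Lemma 2 gives distortion at least $(n_0/b-1)/2\ge k^{k/9}$.

For the lower bound in part 3, take $b=1$ and $h=\lfloor t/(r-1)\rfloor$, so that $k/8<s\le t$. If $n<N_k$, Lemma 8 gives distortion at least $n-1$. Otherwise, Lemma 2 with $n_0=N_k-1$ gives at least $(N_k-2)/2\ge N_k/3$. The lower bound in part 4 follows in the same way from Proposition 7. □

Each null counted in Step 4 witnesses a spread tuple, and so occurs in at least $h\ge2$ facts. Parts 2 and 3 therefore remain true if nulls that occur only once are not counted. In particular, part 3 applies to every aggregator with a single placeholder $\bot$, as in [2], whether its occurrences are read as one null or as separate nulls.

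## 7 Conclusions and Open Problems

We have determined how closely one aggregated database can follow the average answers to conjunctive queries with at most $k$ atoms, for a fixed schema with a non-unary relation, large $k$ and sufficiently many agents. Without nulls, selecting a well-chosen input is optimal up to lower-order terms in the exponent. Marked nulls reduce the distortion to $k$, which supports the proposal in [2] to record disagreement as incomplete information. However, any distortion of order $k^{o(k)}$ requires, in the worst case, as many nulls as the block quota rule uses, up to a factor independent of $m$.

Two questions remain open. Between $m^{k/8}$ and $o(m^{(r-1)k})$ nulls, the optimal distortion is $k^{\Theta(k)}$, but we have not determined the constant in the exponent. Also, our main construction uses cyclic queries, and we do not know the corresponding trade-off for acyclic ones.
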